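# Optimal Weak Limits for Linear Functionals in Convex Models, with Application to Interval Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the asymptotic minimax theorem has an analogue at rates other than $\sqrt n$. The data are i.i.d. from a dominated convex model, and the target is a bounded linear functional. If one nondegenerate law gives the limiting minimax risk for every bounded continuous bowl-shaped loss, we prove that this law is normal and that the Hellinger modulus of continuity has index one. In a fixed model the rate is then $\sqrt n$ up to a slowly varying factor. The converse is proved under a Lindeberg condition.

Under the same condition, for rates that vary regularly with index $a\in(0,1/2)$, we find the limiting minimax one-sided error probability at each distance and show that no estimator attains it at two distances. The best tail exponent of a single rate-optimal estimator is $2^{2-1/a}$ times that of this envelope. For a distribution function at a point under interval censoring, with a known regular inspection density and known bounds on the event density, there is no optimal weak limit and the ratio is $1/2$.

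**Keywords:** asymptotic minimax theorem, convex model, interval censoring, modulus of continuity, optimal weak limit

## 1. Introduction

Interval censored data arise when an event can be detected only at inspections. There is one inspection per subject in case I, and there are two in case II. In case I the nonparametric maximum likelihood estimator (NPMLE) of the distribution function converges at rate $n^{1/3}$ to Chernoff's law (Groeneboom & Wellner, 1992). Groeneboom (1996) proved the same for case II with separated inspections. When the inspections can be arbitrarily close, the minimax rate is $(n\log n)^{1/3}$ (Birgé, 1999; Groeneboom & Ketelaars, 2011). Yuan, Wei, Makambi and Wang (2014) pooled the two inspections to get a closed form estimator with a Chernoff limit; see also Groeneboom (2025).

At rate $\sqrt n$, competing estimators are judged against one normal law, which gives the local minimax risk for all bowl-shaped losses at once (Hájek, 1972). Yuan et al. (2014, Section 2) pointed out that no such standard is available at slower rates. They asked whether an optimal weak limit exists there, what form it has, and whether it is attained.

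Several earlier results bear on this question. The abstract convolution theorems of Millar (1985) and Janssen and Ostrovski (2013) concern regular estimators. Van der Vaart (1991) tied regularity at rate $\sqrt n$ to differentiability, and Pfanzagl (2000) showed that locally uniform convergence in law is impossible at optimal rates $n^a$ with $a<1/2$. These results leave the minimax question open, since a minimax estimator need not be regular. On the positive side, Gili, Jongbloed and van der Vaart (2023) obtained an efficiency theory at rate $\sqrt{n/\log n}$ in Wicksell's problem. For linear functionals in general convex models, a modulus of continuity determines the minimax risk up to constant factors (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019). Bounds with such factors do not decide whether one estimator is optimal for all losses.

In this article we address the question for bounded linear functionals in dominated convex models. These include censoring and mixture models with a known observation mechanism and convex restrictions on the unknown distribution. We prove that the normal law is the only possible optimal weak limit, and that it can occur only when the modulus has index one. Neither local asymptotic normality nor differentiability is assumed. The converse holds under a Lindeberg condition. We then describe what can be attained at slower rates, first by finite sample bounds and then, under the Lindeberg condition, with exact limiting constants.

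Section 2 gives the setting and the results. Section 3 illustrates them for interval censoring. The proofs are in the Appendix.

## 2. Optimal Weak Limits in Convex Models

We observe $X_1,\dots,X_n$ i.i.d. from $P_\theta$, $\theta\in\Theta$, with density $p_\theta$ relative to a probability measure $\mu$. The target is a real parameter $\psi(\theta)$. Estimators may be randomized. A *sample mean* is a statistic $n^{-1}\sum_i\phi(X_i)$, where $\phi$ may depend on $n$. We write $\zeta$ for a standard normal variable and $\bar\Phi(z)=P(\zeta>z)$. The following condition is assumed throughout.

(C1) $\Theta$ is convex, the maps $\theta\mapsto p_\theta$ and $\psi$ are affine, and $\psi$ is bounded and not constant.

To cover local minimax theory, we allow a decreasing sequence $\Theta_1\supset\Theta_2\supset\cdots$ of such sets, for example shrinking neighborhoods of a point. A *fixed model* is the case $\Theta_k=\Theta$. All objects may depend on $k$, which is suppressed. Limits are taken first as $n\to\infty$ (or $\epsilon\to0$) and then as $k\to\infty$. Thus $\limsup$ means $\limsup_k\limsup_n$, and "eventually" means for all large $k$ and all $n\ge n(k)$.

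Let $\mathcal L$ be the set of bounded, continuous, even functions $\ell\ge0$ that are nondecreasing on $[0,\infty)$. For a norming sequence $s>0$ put

$$R(\ell,T)=\sup_\theta E_\theta\,\ell\Big(\frac{T-\psi(\theta)}{s}\Big),\qquad R(\ell)=\inf_T R(\ell,T).$$

A symmetric random variable $Z$, not almost surely zero, is an *optimal weak limit* with norming $s$ if

$$R(\ell)\to E\ell(Z)\quad\text{for every }\ell\in\mathcal L. \tag{1}$$

This is a weak requirement. The estimator may depend on the loss, and it need not converge in law.

Define the scaled Hellinger distance, the modulus of continuity and the associated norming by

$$h^2(\theta,\theta')=4\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2d\mu,$$

$$\omega(\epsilon)=\sup\{\psi(\theta')-\psi(\theta):h(\theta,\theta')\le\epsilon\},\qquad s_n=\omega(n^{-1/2}).$$

The minimax error has order $s_n$ (Donoho & Liu, 1991). We call $T$ *efficient* if, with $s=s_n$, we have $R(\ell,T)-R(\ell)\to0$ for every $\ell\in\mathcal L$. We say that $\omega$ has *index* $r$ if $\omega(\lambda\epsilon)/\omega(\epsilon)\to\lambda^r$ for every $\lambda>0$. In a fixed model this means that the rate $1/s_n$ is $n^{r/2}$ times a slowly varying function. A general modulus need not have an index.

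Some results need a condition of Lindeberg type. Define $h_\tau$ like $h$, with the integral restricted to the set $\{|p_\theta-p_{\theta'}|\le\tau(p_\theta+p_{\theta'})\}$.

(C2) For all $\tau>0$ and $A\ge1$,

$$\frac{\sup\{\psi(\theta')-\psi(\theta):h\le A\epsilon,\ h_\tau\le\epsilon\}}{\omega(\epsilon)}\to1.$$

It holds, in particular, if $h(\theta,\theta')\to0$ forces $p_\theta/p_{\theta'}\to1$ uniformly.

**Theorem 1** *Assume (C1).*

*(i) If $Z$ is an optimal weak limit with norming $s$, then $\omega$ has index one, $s_n/s\to\sigma\in(0,\infty)$, and $Z\sim N(0,\sigma^2)$.*

*(ii) If an efficient estimator exists, then $\omega$ has index one.*

*(iii) If $\omega$ has index one and (C2) holds, then $\zeta$ is an optimal weak limit with norming $s_n$, and some sample mean is efficient.*

Under (C2) the three properties are therefore equivalent. We do not know whether (C2) can be removed from (iii). Convexity cannot be removed from (i): in the uniform location family the midrange is minimax for all bowl-shaped losses, and it has a Laplace limit at rate $n$.

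Applying (i) to each linear form gives the answer for Banach valued parameters.

**Corollary** *Let $\Psi$ be a bounded affine map from a fixed dominated convex model into a separable Banach space, and let $Z$ be a symmetric random element, not almost surely zero. Suppose that for every continuous linear form $b$ and every $\ell\in\mathcal L$, the minimax risk for the loss $\ell(b(T-\Psi(\theta))/s)$ tends to $E\ell(b(Z))$. Then $Z$ is Gaussian and $\sqrt n\,s$ is slowly varying.*

When no estimator is best for every loss, we would like to know which combinations of error bounds are possible. Let $K$ be the Kullback-Leibler divergence, and put

$$\Omega(u,v)=\sup\{\psi(\theta')-\psi(\theta):K(Q,P_\theta)\le u,\ K(Q,P_{\theta'})\le v\text{ for some law }Q\}.$$

The law $Q$ need not belong to the model.

**Theorem 2** *Assume (C1), and fix $\Theta$ and $n$.*

*(i) Let $x_1,\dots,x_m>0$, and suppose that $d_i+d_j'>\Omega(x_i/n,x_j/n)$ for all $i,j\le m$. There are sample means $S_{ij}$ such that $T=\min_i\max_jS_{ij}$ satisfies, for all $\theta,i,j$,*

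$$P_\theta(T-\psi(\theta)>d_i)\le me^{-x_i},\qquad P_\theta(\psi(\theta)-T>d'_j)\le me^{-x_j}.$$

*(ii) For each $\eta\in(0,1)$ there is an $x_0$, depending only on $\eta$, with the following property. Let $n,x,y\ge x_0$, and suppose that an estimator satisfies*

$$P_\theta(T-\psi(\theta)>d)\le e^{-x},\qquad P_\theta(\psi(\theta)-T>d')\le e^{-y}\qquad\text{for all }\theta.$$

*Then $d+d'\ge(1-\eta)\Omega(x/n,y/n)$.*

At high confidence, then, two-point tests are the only obstruction to meeting several bounds at once, up to the factors $m$ and $1-\eta$. The construction of each $S_{ij}$ is an asymmetric form of that of Juditsky and Nemirovski (2009). Their optimality guarantee for one level has a factor tending to 2, whereas the factor here tends to 1. Part (ii) is a version of the classical converse for error exponents (Hoeffding, 1965) that is uniform over all models.

Next we give exact limits. Write

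$$e_T(d)=\sup_\theta\max\big\{P_\theta(T-\psi(\theta)>ds_n),\ P_\theta(\psi(\theta)-T>ds_n)\big\}.$$

**Theorem 3** *Assume (C1) and (C2), and let $\omega$ have index $r\in(0,1]$. Put $z(d)=(2d)^{1/r}/2$.*

*(i) For each $d>0$, $\inf_Te_T(d)\to\bar\Phi(z(d))$, and a sample mean attains this limit.*

*(ii) Let $d,d'>0$. If $\limsup e_T(d')\le\bar\Phi(z')$, then*

$$\liminf e_T(d)\ge\bar\Phi\big((d+d')^{1/r}-z'\big). \tag{2}$$

*In particular, when $r<1$ no estimator attains the limit in (i) at two different values of $d$.*

*(iii) There is one estimator $T$ such that, for all $d>0$,*

$$\limsup e_T(d)\le\exp\{-(1-\eta(d))\,d^{2/r}/2\},$$

*where $\eta(d)\to0$ as $d\to\infty$. The constant $1/2$ cannot be increased for any estimator whose error is uniformly $O_P(s_n)$.*

By (i), the natural candidate for an optimal law is that of $\frac12\operatorname{sgn}(\zeta)|2\zeta|^r$. For $r<1$, each of its equal-tailed intervals is attainable, but no two are attainable together. The best tail exponent of one estimator is that of $|\zeta|^r$. The ratio of the two exponents is

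$$4^{1-1/r}. \tag{3}$$

Part (i) is the i.i.d. counterpart of Gaussian results of Donoho (1994) and Armstrong and Kolesár (2018). Korostelev (1996) studied minimax exponents at one fixed distance in regression. Conflicts between performance criteria were found by Cai and Low (2005) for adaptive estimation, and by Devroye, Lerasle, Lugosi and Oliveira (2016) for means with unknown variance. The conflict in (ii) occurs within one known class.

We now return to interval censoring. An event time with distribution function $F$ is independent of inspection times $U<V$ in $[0,1]$. We observe $(U,V)$ and which of the three resulting intervals contains the event. Let $g$ be the known density of $(U,V)$, with margins $g_1$ and $g_2$. For case I, let $g_1=g_2$ be the density of the single inspection time, and put $g=0$.

Fix $t_0\in(0,1)$ and $0<L_0<L_1$. Let $F_0$ satisfy $0<F_0(0)<F_0(1)<1$ and have a continuous derivative on $[0,1]$ with values in $(L_0,L_1)$. For large $k$, let $\Theta_k$ consist of the absolutely continuous functions $F$ on $[0,1]$ with

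$$L_0\le dF/du\le L_1,\qquad \|F-F_0\|_\infty\le1/k.$$

(C3) In case I, $g_1$ is continuous and positive on $[0,1]$. In case II, $g_1+g_2>0$ on $[0,1]$, and for some $\rho_0\ge0$ the density $g$ is continuous on $\{0\le u,\ u+\rho_0\le v\le1\}$ and zero elsewhere. If $\rho_0=0$ (the nonseparated case), then $g(t_0,t_0)>0$.

In the nonseparated case put $J_n=2g(t_0,t_0)\log n/(3L_1)$. Otherwise put

$$J_n=J=\frac{g_1(t_0)}{F_0(t_0)}+\frac{g_2(t_0)}{1-F_0(t_0)}+\int_0^1\frac{g(t_0,v)+g(v,t_0)}{|F_0(v)-F_0(t_0)|}\,dv.$$

**Theorem 4** *(i) Assume (C3), and let $\psi(F)=F(t_0)$. Then (C2) holds, $\omega$ has index $2/3$, and*

$$s_n^3\sim\frac{3(L_1-L_0)}{2nJ_n}.$$

*Hence there is no optimal weak limit under any norming, there is no efficient estimator, and Theorem 3 applies with $r=2/3$.*

*(ii) In case I, let $g_1$ be continuous and positive on $[0,1)$, with $g_1(u)\sim c(1-u)$ as $u\uparrow1$ for some $c>0$. Let $\psi(F)=\int_0^1(1-F(u))\,du$. Then (C2) holds, $\omega$ has index one, and*

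$$s_n^2\sim\frac{F_0(1)(1-F_0(1))\log n}{4cn}.$$

*Hence $N(0,1)$ is an optimal weak limit with this norming, and it is attained.*

## 3. Illustration for Applications

The negative part of Theorem 1 is easy to apply. In a fixed convex model, it suffices to know that the minimax rate is slower than $n^a$ for some $a<1/2$. This covers the usual pointwise problems for bounded Hölder or monotone densities, and deconvolution problems with such rates. Theorem 4(ii) shows that a rate slower than $\sqrt n$ does not by itself rule out efficiency. There the classical information bound for the restricted mean is infinite, yet an efficient estimator exists.

For $F(t_0)$, Theorem 3(i) gives the shortest fixed-length interval whose two error probabilities are each at most $\bar\Phi(z)$ in the limit. Its half-length is $\frac12(2z)^{2/3}s_n$. This equals $0.610s_n$, $1.243s_n$ and $1.491s_n$ at confidence 50%, 95% and 99%. The center must change with the level. By (2), an estimator that is optimal at 50% has worst-case one-sided error at least $0.0088$ at distance $1.491s_n$, where $0.005$ is possible.

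We can also place Chernoff's law on this scale. In case I, take $F\in\Theta_k$ with a continuous density equal to $L_1$ at $t_0$. The error of the NPMLE, divided by $s_n$, has limit $\{8L_1/(3(L_1-L_0))\}^{1/3}\mathbb C$, where $\mathbb C$ has Chernoff's law (Groeneboom & Wellner, 1992). Also $-\log P(\mathbb C>x)\sim2x^3/3$ (Groeneboom, 1989). For large $d$ we obtain the following comparison.

| Procedure | Exponent of the limiting error probability at $ds_n$ |
|---|---|
| Best estimator for the given $d$ | $d^3$ |
| Best single rate-optimal estimator | $d^3/2$ |
| NPMLE in case I, at this $F$ | $(1-L_0/L_1)\,d^3/4$ |

At a given distance in the original units, these exponents are proportional to $n$. Using one estimator at all high confidence levels thus costs half of the sample. The first two procedures use the bounds $L_0$ and $L_1$, which the NPMLE does not need.

## Appendix

For a pair $(\theta,\theta')$, write $p,p'$ for the densities and call $\Delta=\psi(\theta')-\psi(\theta)$ its *gap*. Put

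$$\bar p=\frac{p+p'}2,\qquad \xi=\frac{p'-p}{p'+p},\qquad M_i=\int\xi^i\bar p\,d\mu,$$

with $\xi=0$ where $\bar p=0$. The point $\theta_t=\{(1-t)\theta+(1+t)\theta'\}/2$ has density $\bar p(1+t\xi)$. For $0<t\le1$, the pair $(\theta_{-t},\theta_t)$ has gap $t\Delta$, and

$$h^2(\theta_{-t},\theta_t)=8\int\big(1-\sqrt{1-t^2\xi^2}\big)\bar p\,d\mu=4t^2M_2+t^4M_4+\cdots. \tag{A.1}$$

All terms of the series are nonnegative. It follows that $4M_2+M_4\le h^2\le4M_2+4M_4$, that $\omega>0$ on $(0,\infty)$, and that

$$\omega(\lambda\epsilon)\le\max(1,\lambda)\,\omega(\epsilon). \tag{A.2}$$

The Hellinger affinity is $1-h^2/8$. Hence the total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ is at most $\sqrt n\,h/2$. We call a family of pairs *extremal at* $\epsilon$ if $h\le\epsilon$ and $\Delta/\omega(\epsilon)\to1$. We also write

$$\alpha(d)=\inf_T\sup_\theta P_\theta(|T-\psi(\theta)|>d).$$

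Limit theorems for triangular arrays, in their $\varepsilon$-$\delta$ form, apply to our iterated limits. So does the usual diagonal argument, which we indicate by the word "slowly".

Three lemmas are needed. For $a,b>0$ and $B<\infty$, define

$$D_B(\theta,\theta')=-\inf_{|\phi|\le B}\big\{a\log E_\theta e^{\phi/a}+b\log E_{\theta'}e^{-\phi/b}\big\}.$$

With $\gamma=a/(a+b)$, also define

$$D_\infty(\theta,\theta')=\inf_Q\{aK(Q,P_\theta)+bK(Q,P_{\theta'})\}=-(a+b)\log\int p^\gamma p'^{\,1-\gamma}d\mu. \tag{A.3}$$

When finite, this infimum is attained by the density proportional to $p^\gamma p'^{\,1-\gamma}$. For $a=b$ we have $D_\infty\ge ah^2/4$.

**Lemma 1** *(i) Suppose that $\sup_{\theta,\theta'}(\Delta-D_B)<c$ for some $B\le\infty$. Then there is a bounded $\phi$, with oscillation at most $2B$, such that for all $\theta$,*

$$a\log E_\theta e^{(\phi-\psi(\theta))/a}\le c/2,\qquad b\log E_\theta e^{(\psi(\theta)-\phi)/b}\le c/2.$$

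*(ii) If $x,y>0$ and $d+d'>\Omega(x/n,y/n)$, then some sample mean $S$ satisfies, for all $\theta$,*

$$P_\theta(S-\psi(\theta)>d)\le e^{-x},\qquad P_\theta(\psi(\theta)-S>d')\le e^{-y}.$$

*In particular,*

$$\alpha(d)\le2e^{-n\epsilon^2/8}\quad\text{whenever }2d>\omega(\epsilon). \tag{A.4}$$

*Proof.* (i) First let $B<\infty$. The set $\{|\phi|\le B\}$ is convex and weakly compact in $L_2(\mu)$. On it, the function

$$\Delta+a\log E_\theta e^{\phi/a}+b\log E_{\theta'}e^{-\phi/b}$$

is convex and norm continuous in $\phi$, hence weakly lower semicontinuous. It is concave in $(\theta,\theta')$. Under these conditions, the theorem of Fan (1953) allows the minimum over $\phi$ and the supremum over pairs to be exchanged. So for some $\phi$ the supremum is below $c$. This supremum is the sum of a supremum over $\theta$ and one over $\theta'$. Adding a constant to $\phi$ makes the two equal, which gives the claim.

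For $B=\infty$, truncate $\frac{ab}{a+b}\log(p'/p)$ at $\pm B'$. For this function, both $E_\theta e^{\phi/a}$ and $E_{\theta'}e^{-\phi/b}$ are at most

$$\int p^\gamma p'^{\,1-\gamma}d\mu+e^{-B'/\max(a,b)}.$$

The last term does not depend on the pair, and the gaps are bounded. Hence $\sup(\Delta-D_{B'})<c$ for some finite $B'$.

(ii) The function $\Omega$ is nondecreasing, and it is concave by joint convexity of $K$. Take a supporting plane at $(x/n,y/n)$ and increase its slopes slightly. This gives $a,b>0$ and $c_0<c$ such that

$$\Omega(u,v)\le c_0+au+bv\quad\text{for all }u,v\ge0,\qquad c+\frac{ax+by}{n}<d+d'.$$

Then $\Delta-D_\infty\le c_0$ for every pair. Let $S$ be the sample mean of the function in (i). Markov's inequality gives

$$P_\theta\big(S-\psi(\theta)>c/2+ax/n\big)\le e^{-x},\qquad P_\theta\big(\psi(\theta)-S>c/2+by/n\big)\le e^{-y}.$$

Now shift $S$ by a constant. Finally, (A.3) with $a=b$ gives $\Omega(\epsilon^2/8,\epsilon^2/8)\le\omega(\epsilon)$, and (A.4) follows. □

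**Lemma 2** *Let $\omega$ have index $r\in(0,1]$. Fix $u>0$, and put*

$$c(u)=\max_{\lambda\ge0}\{\lambda^r-\lambda^2/(4u)\}.$$

*There are sample means $S$ such that $W=(S-\psi(\theta))/s_n$ satisfies*

$$\limsup\,\sup_\theta E_\theta e^{\pm uW}\le e^{uc(u)/2}. \tag{A.5}$$

*Under (C2), they can be chosen so that the Lévy distance from the law of $W$ to the set*

$$\mathcal N_u=\{N(\beta,\sigma^2):2|\beta|+u\sigma^2\le c(u),\ \sigma\ge0\}$$

*tends to zero uniformly in $\theta$.*

*Proof.* Take $a=b=ns_n/u$. By monotonicity, $\omega(\lambda/\sqrt n)/s_n\to\lambda^r$ uniformly for bounded $\lambda$. By (A.2), this ratio is at most $\max(1,\lambda)$ for all $\lambda$. Since $D_\infty/s_n\ge nh^2/(4u)$, we obtain

$$\sup(\Delta-D_\infty)/s_n\le c(u)+o(1).$$

Lemma 1(i) now gives (A.5).

Assume (C2), fix $\tau\in(0,1)$, and put $B=a\operatorname{artanh}\tau$. Let $\chi$ be $\operatorname{artanh}\xi$ truncated at $\pm\operatorname{artanh}\tau$. Taking $\phi=a\chi$ and using $\log x\le x-1$, we get

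$$\frac{D_B}{a}\ge2\int(1-\cosh\chi+\xi\sinh\chi)\bar p\,d\mu\ge\frac{h_\tau^2}4+\frac{\tau^2(h^2-h_\tau^2)}8.$$

Indeed, the expression in parentheses in the integral equals $1-\sqrt{1-\xi^2}$ on $\{|\xi|\le\tau\}$ and is at least $\tau^2/2$ elsewhere.

By (A.2), it follows that $\Delta\le D_B$ whenever $\sqrt n\,h\ge\max(1,8u/\tau^2)$. For the remaining pairs, (C2) and monotonicity give $\Delta/s_n\le(\sqrt n\,h_\tau)^r+o(1)$ uniformly. Thus again $\sup(\Delta-D_B)/s_n\le c(u)+o(1)$.

Consequently (A.5) holds for a sum $W$ of i.i.d. terms, each with oscillation at most $2u^{-1}\operatorname{artanh}\tau$. Let $\tau\to0$ slowly. The laws of $W$ are asymptotically tight by (A.5). By Lindeberg's theorem every weak limit point is normal, possibly degenerate. By (A.5) and Fatou's lemma it belongs to $\mathcal N_u$. □

**Lemma 3** *Suppose that $\omega$ has index one, or that it has index $r\in(0,1]$ and (C2) holds. Fix $A>0$, and take pairs that are extremal at $\epsilon=2A/\sqrt n$. Then the experiments $\{P^n_{\theta_{v/A}}:|v|\le A\}$ converge to $\{N(v,1):|v|\le A\}$.*

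*Proof.* Since the index is positive, extremal pairs satisfy $h/\epsilon\to1$. We show that $M_4=o(\epsilon^2)$.

Suppose first that the index is one. The pair $(\theta_{-1/2},\theta_{1/2})$ has gap $(1/2+o(1))\omega(\epsilon)$, so its distance is at least $(1/2-o(1))\epsilon$. By (A.1), its squared distance is at most $(\epsilon^2-3M_4/4)/4$. This gives the claim.

Under (C2), extremality forces $h_\tau/\epsilon\to1$ for every $\tau$. The claim then follows from

$$4M_4\le\tau^2\epsilon^2+h^2-h_\tau^2.$$

We now have $nM_2\to A^2$, $nM_4\to0$ and $M_1=0$. Under $\theta_0$, Lyapunov's theorem shows that $\sum_i\xi(X_i)/A$ is asymptotically standard normal. Moreover $\sum_i\xi^2(X_i)\to A^2$ and $\max_i|\xi(X_i)|\to0$ in probability. The log-likelihood ratio is therefore

$$\sum_i\log\{1+v\xi(X_i)/A\}=v\sum_i\xi(X_i)/A-v^2/2+o_P(1).\qquad\square$$

**Proof of Theorem 1.** In Steps 1-4 we assume either (1) or the existence of an efficient estimator. In the second case we take $s=s_n$.

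*Step 1: Two error bounds can be met together.* We first check that $s$ and $s_n$ have the same order under (1). There are constants $c,C>0$ such that eventually $\alpha(cs)\ge c$ and $\alpha(Cs)<1/4$. The first inequality, with (A.2) and (A.4), gives $s=O(s_n)$. If $2d<s_n$, some pair has gap above $2d$ and total variation distance at most $1/2$, so $\alpha(d)\ge1/4$. The second inequality therefore gives $s_n\le2Cs$.

Under either hypothesis,

$$R(\ell_1+\ell_2)\le R(\ell_1)+R(\ell_2)+o(1)\qquad(\ell_1,\ell_2\in\mathcal L).$$

Fix $c_1,c_2,\eta>0$. If $d/s$ stays in a compact subset of $(0,\infty)$, a loss between $1\{|x|>(1+\eta)d/s\}$ and $1\{|x|>d/s\}$ can be chosen from a finite subset of $\mathcal L$. Thus, uniformly for $d_1/s_n$ and $d_2/s_n$ in such compact sets,

$$\inf_T\sup_\theta\sum_{i=1}^2c_iP_\theta\big(|T-\psi(\theta)|>(1+\eta)d_i\big)\le\sum_{i=1}^2c_i\alpha(d_i)+o(1). \tag{A.6}$$

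*Step 2: The modulus has no long flat stretch.* Put $w=\omega(8/\sqrt n)$. In (A.6) take

$$d_1=0.3w,\qquad d_2=0.55w,\qquad c_1=c_2=1,\qquad\eta=0.05.$$

By (A.4), $\alpha(d_2)\le2e^{-8}$. Adding $\pm d_1$ with a fair random sign to an estimator shows that $\alpha(d_1)\le1/2+\alpha(d_2)$. So the right side of (A.6) is eventually below $0.6$.

If $\omega(0.5/\sqrt n)>0.9w$, some pair has gap above $(1+\eta)(d_1+d_2)$ and total variation distance at most $1/4$. Whatever the value of $T$, the losses in (A.6) at these two parameters add up to at least 2. The left side is then at least $3/4$, a contradiction.

Taking $n=\lceil64/\epsilon^2\rceil$, we conclude that eventually $\omega(\epsilon/17)\le0.9\,\omega(\epsilon)$. By iteration, for each $\eta>0$ there is a $b>0$ such that eventually

$$\omega(b\epsilon)\le\eta\,\omega(\epsilon). \tag{A.7}$$

*Step 3: A bound in Kullback-Leibler divergence.* Write $\kappa^2=\int(p'-p)\log(p'/p)\,d\mu$. We claim that for every fixed $C>1$,

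$$\sup\{|\Delta|:C^{-1}p\le p'\le Cp,\ \kappa\le\epsilon/2\}\le(1/2+o(1))\,\omega(\epsilon). \tag{A.8}$$

Fix $\eta>0$, take $b$ from (A.7), and let $x$ be a large constant. Put

$$n=\lceil8x/\epsilon^2\rceil,\qquad d_1=(1/2+\eta)\omega(\epsilon),\qquad d_2=\eta\,\omega(\epsilon).$$

By (A.2), (A.4) and (A.7), we have $\alpha(d_1)\le2e^{-(1+\eta)^2x}$ and $\alpha(d_2)\le2e^{-b^2x}$. Use the reciprocals of these bounds as weights in (A.6). Eventually there is one estimator $T$ whose error probabilities at $(1+\eta)d_1$ and $(1+\eta)d_2$ are at most $6e^{-(1+\eta)^2x}$ and $6e^{-b^2x}$, for all $\theta$.

We now change measure as in Bahadur (1967). Take a pair as in (A.8), labeled so that $K(P_{\theta'},P_\theta)\le\kappa^2/2$. Suppose that $|\Delta|>(1+\eta)(d_1+d_2)$. For large $x$, the event $H=\{|T-\psi(\theta')|\le(1+\eta)d_2\}$ satisfies

$$P^n_{\theta'}(H)\ge3/4,\qquad P^n_\theta(H)\le6e^{-(1+\eta)^2x}.$$

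Under $\theta'$, the sum $\sum_i\log(p'/p)(X_i)$ has mean at most $x+1$ and variance at most $Cn\kappa^2\le2C(x+1)$. Chebyshev's inequality gives

$$P^n_\theta(H)\ge\tfrac12\exp\big\{-(x+1)-2\sqrt{2C(x+1)}\big\}.$$

The two bounds on $P^n_\theta(H)$ conflict when $x$ is large. Hence $|\Delta|\le(1+\eta)(1/2+2\eta)\omega(\epsilon)$ eventually, which proves (A.8).

*Step 4: The index is one.* Take pairs that are extremal at $\epsilon$, and fix $t\in(0,1)$. The pair $(\theta_{-t},\theta_t)$ has gap $(t+o(1))\omega(\epsilon)$, and its likelihood ratios are bounded by $(1+t)/(1-t)$. Its value of $\kappa^2$ is

$$\int2t\xi\log\frac{1+t\xi}{1-t\xi}\,\bar p\,d\mu\le4t^2M_2+\frac{4t^4M_4}{3(1-t^2)}\le t^2\Big\{\epsilon^2-\Big(1-\frac{4t^2}{3(1-t^2)}\Big)M_4\Big\}. \tag{A.9}$$

For $t\le3/5$, the right side is at most $t^2(\epsilon^2-M_4/4)$. Given $c\in(0,1)$, choose $t\in(1/2,3/5]$ with $t^2(1-c/4)\le1/4$. Whenever $M_4\ge c\epsilon^2$, this pair has $\kappa\le\epsilon/2$, which (A.8) eventually forbids. Therefore $M_4=o(\epsilon^2)$.

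For every fixed $t<1$, (A.9) now gives $\kappa\le\epsilon$ eventually. Applying (A.8) at $2\epsilon$ yields

$$t\,\omega(\epsilon)\le(1/2+o(1))\,\omega(2\epsilon).$$

Together with (A.2), this proves $\omega(2\epsilon)/\omega(\epsilon)\to2$. Since $\omega(\epsilon)/\epsilon$ is monotone, $\omega$ has index one. This proves (ii) and the first assertion of (i).

*Step 5: The limit is normal.* Assume index one, and for the moment use the norming $s_n$. In Lemma 3 we have $\{\psi(\theta_{v/A})-\psi(\theta_0)\}/s_n\to v$. By the asymptotic minimax theorem (Hájek, 1972), $\liminf R(\ell)$ is at least the minimax risk for a normal mean in $[-A,A]$ with unit variance. Letting $A\to\infty$ gives

$$\liminf R(\ell)\ge E\ell(\zeta)\qquad(\ell\in\mathcal L). \tag{A.10}$$

In Lemma 2 we now have $c(u)=u$. Since $W^2\le2(\cosh uW-1)/u^2$, inequality (A.5) gives

$$\limsup\,\sup_\theta E_\theta W^2\le2(e^{u^2/2}-1)/u^2.$$

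The right side tends to 1 as $u\to0$. This bound does not use (C2).

Now assume (1), and let $\sigma\in(0,\infty)$ be a cluster point of $s_n/s$. By (A.10), $|Z|$ is stochastically at least $\sigma|\zeta|$. The second moment bound, applied to the losses $\min(x^2,C)$, gives $EZ^2\le\sigma^2$. Hence $|Z|$ has the law of $\sigma|\zeta|$. This determines $\sigma$, and symmetry gives $Z\sim N(0,\sigma^2)$.

*Step 6: The converse.* Assume index one and (C2). Every law in $\mathcal N_u$ has $|\beta|\le u/2$ and variance at most 1. The sample means of Lemma 2 therefore satisfy

$$\limsup R(\ell,S)\le E\ell(|\zeta|+u/2).$$

The class $\mathcal L$ is separable in the supremum norm, so we may let $u\to0$ slowly for all losses at once. Together with (A.10), this proves (iii). □

**Proof of Theorem 2.** (i) Obtain $S_{ij}$ from Lemma 1(ii) with $(d,d',x,y)=(d_i,d_j',x_i,x_j)$. If $T>\psi(\theta)+d_i$, then $S_{ij}>\psi(\theta)+d_i$ for some $j$. If $T<\psi(\theta)-d_j'$, then $S_{ij}<\psi(\theta)-d_j'$ for some $i$. The union bound gives the result.

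(ii) Suppose that the conclusion fails. Concavity and $\Omega(0,0)\ge0$ give

$$\Omega\big((1-\eta)x/n,(1-\eta)y/n\big)\ge(1-\eta)\Omega(x/n,y/n).$$

So there are a pair with $\Delta>d+d'$ and a law $Q$ such that

$$nK(Q,P_\theta)\le(1-\eta)x,\qquad nK(Q,P_{\theta'})\le(1-\eta)y.$$

The event $H=\{T>\psi(\theta)+d\}$ satisfies $P_\theta^n(H)\le e^{-x}$ and $P_{\theta'}^n(H^c)\le e^{-y}$.

Put $L=\log(dQ/dP_\theta)$ and $L'=\log(dQ/dP_{\theta'})$. Since $E_Qe^{-L}\le1$ and $e^{-L}-1+L\ge L^2/(2+L_+)$,

$$E_Q\frac{L^2}{2+L_+}\le\frac xn.$$

The same holds for $L'$ and $y$. Let $\delta=\eta^2/200$ and $G=\{L\le\delta x,\ L'\le\delta y\}$. If $\delta x_0\ge2$, it follows that

$$Q(G^c)\le\frac4{\delta n},\qquad E_Q(L^2;G)\le\frac{2\delta x^2}n,\qquad E_QL_-^2\le\frac{2x}n.$$

By the Cauchy-Schwarz inequality,

$$nE_Q(L;G)\le nK(Q,P_\theta)+nE_Q(L_-;G^c)\le(1-\eta)x+\sqrt{8x/\delta}.$$

Let $\bar Q=Q(\cdot\mid G)$. For $x_0$ large, depending only on $\eta$, we have $Q(G)^n\ge e^{-5/\delta}$. Moreover, under $\bar Q^n$ the sum $\sum_iL(X_i)$ has mean at most $(1-\eta/2)x$ and variance at most $3\delta x^2$. It therefore exceeds $(1-\eta/4)x$ with probability at most $1/4$. The same holds for $L'$ and $y$.

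One of $H$ and $H^c$ has probability at least $1/2$ under $\bar Q^n$. If it is $H$, then for large $x_0$,

$$P_\theta^n(H)\ge\tfrac14\exp\{-(1-\eta/4)x-5/\delta\}>e^{-x}.$$

If it is $H^c$, then similarly $P_{\theta'}^n(H^c)>e^{-y}$. Both are contradictions. □

**Proof of Theorem 3.** We begin with the lower bounds. Fix $\lambda>(d+d')^{1/r}$, and take pairs that are extremal at $\lambda/\sqrt n$. Their gap eventually exceeds $(d+d')s_n$. The test that rejects $\theta$ when $T>\psi(\theta)+ds_n$ then has errors at most $e_T(d)$ and $e_T(d')$.

By Lemma 3, the testing problem converges to that of two unit variance normal laws whose means differ by $\lambda$. The Neyman-Pearson lemma, followed by $\lambda\downarrow(d+d')^{1/r}$, gives (2). With $d=d'$, the same test shows that $\liminf\inf_Te_T(d)\ge\bar\Phi(z(d))$. If $r<1$ and $d\ne d'$, strict convexity gives

$$(d+d')^{1/r}<z(d)+z(d'),$$

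which proves the last assertion of (ii). An estimator with error uniformly $O_P(s_n)$ satisfies the hypothesis of (ii) with $z'=0$ and some $d'$. This gives the last assertion of (iii).

For attainment in (i), write $z=z(d)$ and apply Lemma 2 with $u=z/\{r(2z)^{r-1}\}$. The maximum defining $c(u)$ is attained at $\lambda=2z$, so $c(u)=2d-z^2/u$. Every law in $\mathcal N_u$ then satisfies

$$d-|\beta|\ge\tfrac12(z^2/u+u\sigma^2)\ge z\sigma,\qquad d-|\beta|>0.$$

Its two tail probabilities beyond $\pm d$ are each at most $\bar\Phi(z)$, and it has no atom at $\pm d$. Since $\mathcal N_u$ is compact, $\limsup e_S(d)\le\bar\Phi(z)$.

For attainment in (iii), we first show that for fixed $x,y>0$,

$$\limsup\,\Omega(x/n,y/n)/s_n\le(\sqrt{2x}+\sqrt{2y})^r. \tag{A.11}$$

By (A.3), a pair in the definition of $\Omega(x/n,y/n)$ satisfies $nh^2\le4(x+y)$. For fixed $\gamma\in(0,1)$, it also satisfies

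$$\frac{\gamma x+(1-\gamma)y}{n}\ge\int\{\gamma p+(1-\gamma)p'-p^\gamma p'^{\,1-\gamma}\}d\mu\ge(1-\delta_\tau)\frac{\gamma(1-\gamma)}2h_\tau^2,$$

where $\delta_\tau\to0$ as $\tau\to0$. Here we used that the integrand is nonnegative, and expanded it on $\{|\xi|\le\tau\}$. The choice $\gamma=\sqrt y/(\sqrt x+\sqrt y)$ gives

$$(1-\delta_\tau)\,nh_\tau^2\le(\sqrt{2x}+\sqrt{2y})^2.$$

Now (C2) and $\tau\to0$ prove (A.11).

For integers $i,j\ge1$, put

$$x_{ij}=i^2/2+2\log(j+1),\qquad d_i=\big\{i+2\sqrt{\log(i+1)}\big\}^r.$$

Subadditivity of the square root and of the $r$-th power gives $(\sqrt{2x_{ij}}+\sqrt{2x_{ji}})^r<d_i+d_j$. By (A.11) and Lemma 1(ii), there are eventually sample means $S_{ij}$ with

$$P_\theta(S_{ij}-\psi(\theta)>d_is_n)\le\frac{e^{-i^2/2}}{(j+1)^2},\qquad P_\theta(\psi(\theta)-S_{ij}>d_js_n)\le\frac{e^{-j^2/2}}{(i+1)^2}.$$

Let $T=\min_{i\le m}\max_{j\le m}S_{ij}$, where $m\to\infty$ slowly. The union bound used for Theorem 2(i) gives $\limsup e_T(d_i)\le e^{-i^2/2}$ for every $i$. Since $d_i\sim i^r$, (iii) follows. □

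**Proof of Theorem 4.** (i) Let $I$ be the observed interval and $F(I)$ its probability under $F$. An observation has density $F(I)$ relative to the product of the inspection law and counting measure. Thus (C1) holds after normalizing this measure. For a pair $(F,F+\phi)$ in $\Theta$, the function $\phi$ is Lipschitz with constant $\Lambda=L_1-L_0$. The density difference $\phi(I)$ equals $\phi(u)$, $\phi(v)-\phi(u)$ or $-\phi(v)$.

Put $J(\epsilon)=4g(t_0,t_0)\log(1/\epsilon)/(3L_1)$ in the nonseparated case, and $J(\epsilon)=J$ otherwise. For a fixed $c>0$, define

$$\delta=c\Big(\frac{3\Lambda\epsilon^2}{2J(\epsilon)}\Big)^{1/3},\qquad \phi_0(u)=(\delta-\Lambda|u-t_0|)_+,\qquad \rho=\epsilon^{2/3}\log^2(1/\epsilon).$$

Let $B$ be the support of $\phi_0$. Then $|B|=o(\rho)$ and $J(\epsilon)\int\phi_0^2=c^3\epsilon^2$. With $g^*(u,v)=g(u,v)+g(v,u)$, let

$$w_F(u)=\frac{g_1(u)}{F(u)}+\frac{g_2(u)}{1-F(u)}+\int_{|v-u|\ge\rho}\frac{g^*(u,v)}{|F(v)-F(u)|}\,dv.$$

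Uniformly in $F\in\Theta$ and $u\in B$,

$$w_F(u)\ge(1-o(1))J(\epsilon). \tag{A.12}$$

In case I and in the separated case, dominated convergence gives $w_F(u)\to J$. In the nonseparated case, (A.12) follows from $|F(v)-F(u)|\le L_1|v-u|$, the continuity of $g$, and $\log(1/\rho)\sim\frac23\log(1/\epsilon)$. There it is an asymptotic equality if, outside $B$, the slope of $F$ is $L_1$ on a fixed neighborhood of $t_0$.

*Upper bound for the modulus.* Let $c>1$, and suppose that $h\le A\epsilon$ and $\phi(t_0)\ge\delta$. Then $\phi\ge\phi_0$ on $B$. The left and right censored outcomes give $\|\phi\|_2=O(\epsilon)$. The Lipschitz bound then gives $\|\phi\|_\infty=O(\epsilon^{2/3})$.

Hence $\phi(I)/F(I)\to0$ uniformly over those outcomes and over middle intervals of length at least $\rho$. Keep only the ones with an endpoint in $B$; each has exactly one. We obtain

$$h_\tau^2\ge(1-o(1))\int_B\Big\{w_F(u)\phi^2(u)-2\phi(u)\int_{|v-u|\ge\rho}\frac{g^*(u,v)|\phi(v)|}{L_0|v-u|}\,dv\Big\}du.$$

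The inner integral is $O(\|\phi\|_2\,\rho^{-1/2})=o(\delta)$. Also $\delta\int_B\phi=O(\int_B\phi^2)$, by the Cauchy-Schwarz inequality and $\phi\ge\phi_0$. By (A.12), eventually

$$h_\tau^2\ge(c^3-o(1))\epsilon^2>\epsilon^2.$$

So the numerator in (C2), and with it $\omega(\epsilon)$, is eventually at most $\delta$.

*Lower bound for the modulus.* Let $c<1$. Choose $F$ with $F(t_0)=F_0(t_0)$. Give it slope $L_0$ on the left half of $B$, slope $L_1$ on the rest of a small neighborhood of $t_0$, and the slope of $F_0$ elsewhere. If the neighborhood is small enough, depending only on $k$, both $F$ and $F+\phi_0$ eventually lie in $\Theta_k$.

We use $4(\sqrt p-\sqrt{p'})^2\le(p-p')^2/\min(p,p')$. The left and right censored outcomes and the middle intervals of length at least $\rho$ contribute $(c^3+o(1))\epsilon^2$ to $h^2$. Shorter middle intervals occur only in the nonseparated case. Their contribution is at most a constant times

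$$\iint_{|v-u|<\rho}\frac{(\phi_0(v)-\phi_0(u))^2}{|v-u|}\,du\,dv=O\big(\delta^3\log(\rho/\delta)\big)=o(\epsilon^2).$$

Thus eventually $h\le\epsilon$ and $\omega(\epsilon)\ge\delta$.

Letting $c\to1$ in the two bounds proves (C2) and $\omega^3(\epsilon)\sim3\Lambda\epsilon^2/(2J(\epsilon))$. The remaining assertions follow from Theorems 1 and 3.

(ii) If $h\to0$, the Lipschitz function $\phi$ tends to zero uniformly. Hence (C2) holds, and

$$h^2\sim\int\frac{\phi^2g_1}{F(1-F)}.$$

Put $\nu=F_0(1)(1-F_0(1))/c$, with $c$ as in the statement, and let $\delta=\sqrt\epsilon$. If $h\le\epsilon$, the Cauchy-Schwarz inequality gives

$$\Big(\int_0^{1-\delta}|\phi|\Big)^2\le(1+o(1))\,\epsilon^2\nu\log(1/\delta),\qquad\int_{1-2\delta}^{1-\delta}|\phi|=O(\epsilon).$$

By the Lipschitz bound,

$$\int_{1-\delta}^1|\phi|\le\int_{1-2\delta}^{1-\delta}|\phi|+\Lambda\delta^2=O(\epsilon).$$

Thus $\omega^2(\epsilon)\le(1+o(1))\epsilon^2\nu\log(1/\delta)$.

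Conversely, fix $\eta\in(0,1)$ and take

$$\phi(u)=-\frac{b}{\max(1-u,\delta)},\qquad b=(1-\eta)\,\epsilon\sqrt{\frac{\nu}{\log(1/\delta)}}.$$

Both $\phi$ and its derivative tend to zero uniformly, so eventually $F_0+\phi\in\Theta_k$. The pair $(F_0,F_0+\phi)$ has $h\sim(1-\eta)\epsilon$ and gap asymptotic to $b\log(1/\delta)$. Therefore

$$\omega^2(\epsilon)\sim\tfrac12\,\nu\,\epsilon^2\log(1/\epsilon),$$

and Theorem 1(iii) applies. □
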